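# Choosing the outliers first in the metric robust facility location problem with penalties

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether the outliers of the metric robust facility location problem with penalties can be chosen before the rest of the problem is solved. Given an instance with $q$ outliers, a selection algorithm lists, in polynomial time, client sets of size at most $\lambda q$. Deleting one of these sets must leave an outlier-free instance whose optimum is at most $1+\varepsilon$ times the optimum with $q$ outliers. We show that dual ascent achieves this with $\lambda=1+3/\varepsilon$. For every fixed $\varepsilon\in(0,1/2]$, we then give a deterministic combinatorial algorithm with $\lambda=2^{O(\sqrt{\log(1/\varepsilon)})}$. Unless NP = RP, this bound is optimal up to the constant in the exponent, even for randomized algorithms and without penalties.

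## 1 Introduction

In the metric uncapacitated facility location problem (UFLP), one opens facilities and connects every client to one of them at minimum total cost. Its approximability is now settled. Guha and Khuller [4] proved the lower bound $1.463\ldots$, and this factor has recently been attained (see Hajiaghayi et al. [6]).

Charikar et al. [3] introduced two ways of leaving clients unserved. The robust facility location problem (RFLP) lets us ignore $q$ clients, called outliers. The facility location problem with penalties (FLPWP) lets us reject any client at a price. For the RFLP, Charikar et al. obtained the factor 3, Jain et al. [8] the factor 2, and Luo [12] a factor below 1.52. Wang et al. [17] combined the two models into the robust facility location problem with penalties (RFLPWP) and gave a primal–dual 3-approximation algorithm.

The second algorithm of [17] has a distinctive structure. After guessing the most expensive optimal facility, it fixes the outliers by dual ascent, and from then on it works on the remaining FLPWP instance. This raises a question: *how well can the outliers be chosen first, if the remaining instance is then solved exactly?* We measure the choice by the optimum of the remaining instance. We allow polynomially many guesses, and we ask how many clients must be deleted to lose only a factor $1+\varepsilon$.

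Removing outliers first has been studied for clustering. For $k$-means, Im et al. [7] and Jiang and Zhou [11] give polynomial-time reductions that lose a constant factor, and they either assume large clusters or delete extra points. Agrawal et al. [1] and Jaiswal and Kumar [10] lose only $1+\varepsilon$ and delete only $q$ points, but they generate a number of instances exponential in $q$. To our knowledge, the polynomial-time trade-off between the loss and the number of deletions has not been determined for facility location.

In this paper we determine it up to a constant in the exponent.

- Dual ascent alone loses at most a factor $1+\varepsilon$ when it deletes $(1+3/\varepsilon)q$ clients (Theorem 1).
- For fixed $\varepsilon\le1/2$, a deterministic polynomial-time algorithm has the same loss with $2^{O(\sqrt{\log(1/\varepsilon)})}q$ deletions (Theorem 2). The factor multiplying $q$ grows more slowly than every power of $1/\varepsilon$.
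- Unless NP = RP, no randomized polynomial-time algorithm manages with $2^{o(\sqrt{\log(1/\varepsilon)})}q$ deletions as $\varepsilon\to0$, even for the RFLP (Theorem 3).

We also give an instance on which the second algorithm of [17] has ratio tending to 3, so the factor 2 stated for it does not hold.

The improvement in Theorem 2 comes from crediting the savings of deleted clients against the cost of the true outliers that we fail to delete. The dual ascent is that of [3, 9, 17]. Guessing expensive facilities follows [3, 12]. Our centers are chosen as in Mettu and Plaxton [13], and our balls resemble the greedy disks of [3]. In the lower bound, the vertex cover gadget is in the style of [4], and the use of Reed–Solomon decoding to recover a witness from short lists is due to Sivakumar [15].

Section 2 fixes the notation. Section 3 analyzes dual ascent, Section 4 gives the improved algorithm, and Section 5 proves the lower bound. Section 6 lists open questions.

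## 2 Preliminaries

An instance consists of a nonempty facility set $\mathcal F$, a client set $\mathcal C$, a metric $c$ on $\mathcal F\cup\mathcal C$ (points may coincide), opening costs $f_i\ge0$, penalties $p_j\ge0$, and an integer $q\ge1$. Penalties are finite. An "infinite" penalty stands for a value above $\max_i(f_i+c_{ij})$, which no optimal solution pays. We write $v(A)=\sum_{a\in A}v_a$, $x^+=\max\{x,0\}$ and $[K]=\{1,\dots,K\}$. Logarithms have base 2.

For $X\subseteq\mathcal F$, let $c(j,X)$ be the distance from $j$ to $X$, with $c(j,\emptyset)=\infty$. Under $X$, client $j$ *pays* $\pi_j(X)=\min\{p_j,c(j,X)\}$. For $S\subseteq\mathcal C$, put

$$\mathrm{cost}(X,S)=f(X)+\sum_{j\in S}\pi_j(X),\qquad OPT(S)=\min_X \mathrm{cost}(X,S).$$

Thus $OPT(S)$ is the optimum of the FLPWP on $S$. The optimum of the RFLPWP is

$$OPT_q=\min_{|O|\le q}OPT(\mathcal C\setminus O).$$

**Definition 1** A *$(\lambda,\varepsilon)$-selection algorithm* runs in polynomial time and outputs a list of client sets, each of size at most $\lambda q$. At least one set $O$ in the list must satisfy

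$$OPT(\mathcal C\setminus O)\le(1+\varepsilon)OPT_q .$$

A randomized algorithm must achieve this with probability at least $1/2$.

After the contribution variables are eliminated, the dual of the LP relaxation in [17] reads

$$\max\ \alpha(\mathcal C)-q\theta\quad\text{s.t.}\quad \sum_{j\in\mathcal C}(\alpha_j-c_{ij})^+\le f_i\ \ \forall i,\qquad 0\le\alpha_j\le\min\{p_j,\theta\}\ \ \forall j. \tag{DP}$$

## 3 A primal–dual selection algorithm

### 3.1 The algorithm

**Algorithm 1** *(Dual ascent with parameter $\mu\ge1$)*

**Step 1.** Start at time 0 with all clients active and $\alpha=0$. Raise $\alpha_j$ at unit rate for every active client $j$. Two kinds of events occur.

- *Event 1.* The equality $\sum_j(\alpha_j-c_{ij})^+=f_i$ holds for the first time. Facility $i$ becomes *tight*, and $t_i$ denotes the current time.
- *Event 2.* An active client $j$ has $\alpha_j=p_j$, or has $\alpha_j\ge c_{ij}$ for a tight facility $i$. Then $j$ stops being active. In the second case, $i$ is its *witness*.

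**Step 2.** Stop at the first time $\sigma$ at which, after all events at that time, at most $\mu q$ clients are active. Output the set $O_0$ of active clients.

**Example** With exactly $q$ deletions, dual ascent can lose a factor 3. Take facilities $i_1,\dots,i_{m^2}$ of cost 3, and $m$ core clients at distance 1 from all of them. Give each $i_r$ a private client at distance 1. Add a facility $i_0$ of cost 4 at distance 3 from $i_1$, with $m^2$ decoy clients at distance $1+4/m$ from $i_0$. All other distances are shortest-path distances, penalties are infinite, and $q=m^2$.

Opening $i_0$ and $i_1$ and ignoring the private clients gives $OPT_q\le m^2+5m+7$. In the ascent, all $i_r$ with $r\ge1$ become tight at time $1+3/(m+1)$, and the decoys become the outliers. Each private client then costs at least 3, either for opening its facility or for reaching another one. The remaining optimum is therefore at least $3m^2$.

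The same outliers are chosen if the opening costs are scaled down and $i_0$ is made free, as in Algorithm 2 of [17]. The other possible guess removes $i_0$, and then every solution costs at least $3m^2$. Since that algorithm never changes its outliers, its ratio here tends to 3. The difficulty lies in Lemma 4 of [17], which compares with an optimal solution that may serve different clients. The 3-approximation of [17] is not affected by this example.

### 3.2 Analysis

The *capped instance* is obtained by lowering $p_j$ to $\sigma$ for every $j\in O_0$. We denote its costs by $\mathrm{cost}'$ and $OPT'$. Clearly $OPT'(S)\le OPT(S)$, with equality when $S\cap O_0=\emptyset$.

In the analyses of Sections 3 and 4, $p_j$ and $\pi_j$ refer to the capped instance. Let $n(x)=|\{j:\alpha_j\ge x\}|$. The ascent guarantees the following.

- **(P1)** $\alpha_j\le\min\{p_j,\sigma\}$ for all $j$. Also $\sum_j(\alpha_j-c_{ij})^+\le f_i$ for all $i$, with equality if $i$ is tight.
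- **(P2)** $\alpha_j\le\max\{t_i,c_{ij}\}$ for every client $j$ and every tight $i$.
- **(P3)** Either $\alpha_j=p_j$, or $j$ has a witness $i$ with $\max\{t_i,c_{ij}\}\le\alpha_j$.
- **(P4)** If $\sigma>0$, then $n(\sigma)>\mu q$.

**Lemma 1** *For every $x\ge0$, we have $(n(x)-q)x\le OPT_q$.*

*Proof* For every $X$ and $j$, we have $\pi_j(X)\ge\alpha_j-\sum_{i\in X}(\alpha_j-c_{ij})^+$. Summing over $j\in S$ and using (P1) gives $OPT'(S)\ge\alpha(S)$. Now let $S$ be the set of non-outliers of an optimal solution. □

Call $X$ *saturated* if $c(i,X)\le2t_i$ for every tight facility $i$. By (P3), a saturated $X$ satisfies $\pi_j(X)\le3\alpha_j$ for all $j$.

**Lemma 2** *For all $X\subseteq\mathcal F$ and $Z\subseteq\mathcal C$, there is a saturated $X'$ with*

$$\mathrm{cost}'(X',\mathcal C)\le\mathrm{cost}'(X,\mathcal C\setminus Z)+3\alpha(Z).$$

*Proof* Consider the potential

$$\Phi(X)=\mathrm{cost}'(X,\mathcal C\setminus Z)+\sum_{j\in Z}\min\{\alpha_j,\pi_j(X)\}.$$

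Suppose that a tight facility $i$ has $c(i,X)>2t_i$, and let $j$ satisfy $\alpha_j>c_{ij}$. By (P2), $c_{ij}<\alpha_j\le t_i$, so $c(j,X)>t_i\ge\alpha_j$. Adding $i$ to $X$ therefore lowers the term of $j$ in $\Phi$ from at least $\alpha_j$ to at most $c_{ij}$. By (P1), these decreases pay for $f_i$, so $\Phi$ does not increase.

Repeating this step yields a saturated $X'$ with $\Phi(X')\le\mathrm{cost}'(X,\mathcal C\setminus Z)+\alpha(Z)$. Since $\pi_j(X')\le3\alpha_j$, we also have $\mathrm{cost}'(X',\mathcal C)\le\Phi(X')+2\alpha(Z)$. □

Applying Lemma 2 to an optimal solution, with $Z$ its set of outliers, gives

$$OPT(\mathcal C\setminus O_0)\le OPT'(\mathcal C)\le OPT_q+3q\sigma. \tag{1}$$

**Theorem 1** *For every $\varepsilon>0$, Algorithm 1 with $\mu=1+3/\varepsilon$ is a $(\mu,\varepsilon)$-selection algorithm whose list has one set.*

*Proof* By (P4) and Lemma 1, $(\mu-1)q\sigma\le OPT_q$. Substitute this into (1). □

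## 4 Improved selection algorithm

We now run Algorithm 1 with a constant $\mu$ and recover the loss $3q\sigma$ by deleting one more block of clients. Deleting clients can save their connection costs, or it can allow facilities to be closed. We do not know which saving is available, so we prepare for both.

### 4.1 The improved algorithm

Fix $\varepsilon\in(0,1/2]$ and put

$$k=1+\big\lceil\sqrt{\log(1/\varepsilon)}\,\big\rceil,\qquad \mu=2^{24},\qquad b=\mu\,10^k q .$$

**Algorithm 2** *(The improved algorithm)*

**Step 0.** *Guessing.* For every $Y\subseteq\mathcal F$ with $|Y|\le\lceil2/\varepsilon\rceil$, form an instance $\mathcal I_Y$ as follows. Remove the facilities outside $Y$ that cost more than $\varepsilon f(Y)/2$, and make the facilities of $Y$ free. Run Steps 1–4 on each $\mathcal I_Y$.

**Step 1.** Run Algorithm 1 and add $O_0$ to the list. If $\sigma=0$, go to the next guess.

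**Step 2.** *Choosing a scale.* Among the positive values $\alpha_j$, choose $\tau$ maximizing $\tau^kn(\tau)$. Put $\rho=\tau/160$ and $W=\{j:\alpha_j\ge\tau/5\}$.

**Step 3.** *Forming parts.* Construct three families, each consisting of pairwise disjoint subsets of $W$, called *parts*.

- **Step 3.1** *Singletons.* Take $\{j\}$ for every $j\in W$.
- **Step 3.2** *Cells.* Scan the tight facilities by nondecreasing $t_i$. Make $i$ a *center* if its distance to every earlier center exceeds $6t_i$. If there are centers, assign each client of $W$ to a nearest one. The clients assigned to a center form its *cell*.
- **Step 3.3** *Balls.* For $j\in W$, let $B_j=\{j'\in W:c_{jj'}\le2\rho\}$. Scan these balls by nonincreasing size, and keep a ball if it is disjoint from all balls kept so far.

**Step 4.** *Forming blocks.* Call a part *large* if it has more than $b$ clients. In each family, group the other parts greedily into *blocks* of at most $2b$ clients, so that every block but the last has at least $b$ clients. For each block $D$, add $O_0\cup D$ to the list.

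### 4.2 Analysis of Algorithm 2

In Lemmas 3–7 we fix a guess with $\sigma>0$ and work in the capped version of $\mathcal I_Y$. Let $f_{\max}$ be its largest opening cost (0 if no facility remains), and let $N=n(\tau)$. The choice of $\tau$ gives

$$n(x)\le N(\tau/x)^k\qquad\text{for all }x>0. \tag{2}$$

In particular, $|W|\le5^kN$.

**Lemma 3** *Every set $A$ of at most $N$ clients has $\alpha(A)\le2\tau\sqrt{N|A|}$.*

*Proof* Let $r\le N$. By (2) and $k\ge2$, the $r$th largest value $\alpha_j$ is at most $\tau\sqrt{N/r}$. Sum over $r\le|A|$. □

By Lemma 2 with $Z=\emptyset$, there is a saturated $X$ with $\mathrm{cost}'(X,\mathcal C)=OPT'(\mathcal C)$. Connect client $j$ to a nearest facility of $X$ whenever $c(j,X)\le p_j$. We use the following terms.

- A client is *warm* if it belongs to $W$, that is, if $\alpha_j\ge32\rho$. It is *hot* if $\alpha_j\ge\tau$.
- A warm client is *near* if $c(j,X)\le\rho$, and *far* otherwise. Near clients are connected, and far clients pay more than $\rho$. Let $E$ be the number of far clients.
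- For $i\in X$, let $N_i$ be the set of near clients connected to $i$. Facility $i$ is *hot* if $N_i$ contains a hot client.

**Lemma 4** *If a client $j\notin W$ is connected to a hot facility $i$, then $\alpha_j=p_j$.*

*Proof* Otherwise $j$ has a witness $i'$ with $\max\{t_{i'},c_{i'j}\}\le\alpha_j<32\rho$. Moreover, $c_{ij}\le3\alpha_j<96\rho$. A hot client in $N_i$ is then within distance $129\rho<\tau$ of $i'$. Since $t_{i'}<\tau$, this contradicts (P2). □

For each center $a$, fix a nearest facility of $X$ and call it the *anchor* of $a$. It lies within distance $2t_a$ of $a$. Distinct centers satisfy $c_{aa'}>6\max\{t_a,t_{a'}\}$, so their anchors are distinct.

**Lemma 5** *Let $a$ be a center with anchor $i$.*

*(a) If a client $j$ in the cell of $a$ has a witness, then $c_{ij}\le12\alpha_j$.*

*(b) If $i$ is hot, then $N_i$ is contained in the cell of $a$.*

*Proof* (a) By Step 3.2 applied to the witness of $j$, some center $a'$ has $t_{a'}\le\alpha_j$ and $c_{a'j}\le7\alpha_j$. Hence $c_{aj}\le7\alpha_j$. If $a\ne a'$, then $6t_a<c_{aa'}\le14\alpha_j$. In either case $t_a\le7\alpha_j/3$, and so $c_{ij}\le7\alpha_j+2t_a\le12\alpha_j$.

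(b) Applying (P2) to a hot client in $N_i$ gives $\tau\le2t_a+\rho$, so $t_a\ge\rho$. Every client of $N_i$ is thus within $3t_a$ of $a$, and farther than $3t_a$ from every other center. □

Call $i\in X$ *isolated* if no other facility of $X$ is within distance $16\rho$ of it. We give some hot facilities a *home*. The home of a hot anchor is the cell of its center. The next lemma supplies the other homes.

**Lemma 6** *The isolated hot facilities that are not anchors can be given distinct kept balls as homes, so that the following holds. At most $3E$ near clients are connected to a hot facility without belonging to a home of that facility.*

*Proof* Anchors contribute no such clients, by Lemma 5(b).

Let $i$ be hot and not isolated. Let $e_i$ be the number of far clients connected to $i$, and let $A_i$ be the set of clients outside $W$ connected to $i$. We could close $i$, penalize $A_i$, and move the warm clients of $i$ to a facility within $16\rho$ of $i$. By Lemma 4 and the optimality of $X$,

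$$f_i\le\sum_{j\in A_i}(\alpha_j-c_{ij})+16\rho(|N_i|+e_i).$$

On the other hand, (P1) gives $f_i\ge\sum_{j\in A_i}(\alpha_j-c_{ij})+31\rho|N_i|$. Hence $|N_i|\le2e_i$, and these facilities contribute at most $2E$ clients in total.

Now let $i$ be hot, isolated and not an anchor. Take $j\in N_i$, so that $N_i\subseteq B_j$. By Step 3.3, some kept ball $B$ meets $B_j$ and has $|B|\ge|B_j|\ge|N_i|$. Make $B$ the home of $i$.

All of $B$ lies within distance $7\rho$ of $i$, so distinct isolated facilities receive distinct balls. A near client in $B$ is connected to a facility within $8\rho$ of $i$, which must be $i$ itself. Thus $B\setminus N_i$ consists of far clients. Since $|N_i\setminus B|\le|B\setminus N_i|$ and the kept balls are disjoint, these facilities contribute at most $E$ clients in total. □

**Lemma 7** *For one of the three families, the parts $P$ can be given real gains $g(P)$ such that:*

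*(a) the sum of all gains is at least $2^{-21}N\tau$;*

*(b) if $D$ is the union of some parts with total gain $g$, then $OPT'(\mathcal C\setminus D)\le OPT'(\mathcal C)-g$;*

*(c) $g(P)\le2f_{\max}$ whenever $|P|>1$.*

*Proof* We distinguish two cases.

*Case 1. $E>N/10^4$.* Use the singletons, with $g(\{j\})=\pi_j(X)$. The total gain is at least $E\rho\ge2^{-21}N\tau$. Properties (b) and (c) are immediate.

*Case 2. $E\le N/10^4$.* A near client connected to a hot facility is *good* if it belongs to the home of that facility, and *bad* otherwise. All far clients are also bad. Every hot client is good or bad, and so is every warm client connected to a hot facility.

By Lemma 6, there are at most $4N/10^4$ bad clients. By Lemma 3, their dual values sum to at most $0.04N\tau$.

For a facility $i$ with a home, let $\mathrm{good}_i$ and $\mathrm{bad}_i$ be the good and bad clients connected to it. Give its home the gain

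$$g_i=\alpha(\mathrm{good}_i)-11\,\alpha(\mathrm{bad}_i).$$

All other cells and balls have gain 0. Then

$$\sum_i g_i\ge(1-0.0004)N\tau-0.44N\tau\ge N\tau/2 .$$

So either the cells or the balls have total gain at least $N\tau/4$. Choose that family, which proves (a).

A good client of $i$ has $\alpha_j\le2(\alpha_j-c_{ij})$. By (P1), $g_i\le2f_i$, which proves (c).

For (b), delete $D$ and close every facility whose home is one of the chosen parts. Consider a surviving client $j$ of a closed facility.

- If $j\notin W$, it pays at most $p_j=\alpha_j$, by Lemma 4.
- If $j\in W$, it is bad, and we claim that it pays at most $12\alpha_j$. This is clear if $\alpha_j=p_j$. Otherwise Lemma 5(a) applies, provided that the anchor of its cell is still open. In the family of balls, no anchor is closed. In the family of cells, this anchor is closed only if the whole cell, including $j$, is deleted.

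Before the change, a closed facility $i$ and its clients cost $f_i+\sum_j c_{ij}\ge\sum_j\alpha_j$ by (P1), where both sums run over the clients connected to $i$. Closing $i$ therefore saves at least

$$\alpha(\mathrm{good}_i)+\alpha(\mathrm{bad}_i)-12\alpha(\mathrm{bad}_i)=g_i.$$

No other client pays more than before. □

**Theorem 2** *For every fixed $\varepsilon\in(0,1/2]$, Algorithm 2 is a deterministic $(\lambda,\varepsilon)$-selection algorithm for the metric RFLPWP, with*

$$\lambda=3\mu\,10^k=O\big(10^{\sqrt{\log(1/\varepsilon)}}\big).$$

*Its running time is $|\mathcal F|^{O(1/\varepsilon)}$ times a polynomial in the input size.*

*Proof* Every listed set has at most $\mu q+2b\le\lambda q$ clients, and the running time is clear.

Let $Y$ consist of the $\lceil2/\varepsilon\rceil$ most expensive facilities of an optimal solution, or of all its facilities if there are fewer. That solution survives in $\mathcal I_Y$. Hence the optimum $V$ of $\mathcal I_Y$ with $q$ outliers satisfies $V\le OPT_q-f(Y)$. Also $2f_{\max}\le\varepsilon f(Y)\le\varepsilon\,OPT_q$.

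Restoring the opening costs adds at most $f(Y)$ to any solution. It therefore suffices to find a listed set whose deletion from $\mathcal I_Y$ leaves an optimum of at most $V+\max\{\varepsilon V,2f_{\max}\}$. By (1), applied to $\mathcal I_Y$, the set $O_0$ does this unless

$$3q\sigma>\max\{\varepsilon V,2f_{\max}\}. \tag{3}$$

Assume (3), so that $\sigma>0$. By (P4) and (2),

$$N\tau>\mu q\sigma\,(\sigma/\tau)^{k-1}\ge\mu q\sigma. \tag{4}$$

In particular $N\ge2q$, so Lemma 1 and (3) give $N\tau\le2V<6q\sigma/\varepsilon$. Together with (4), this yields $(\sigma/\tau)^{k-1}<1/\varepsilon\le2^{(k-1)^2}$. Hence $\sigma\le2^{k-1}\tau$.

Take the family given by Lemma 7. Its blocks and large parts number at most $1+|W|/b$ in total. One of them therefore has gain at least

$$2^{-22}N\tau\min\Big\{1,\frac{b}{|W|}\Big\}\ \ge\ 2^{-22}\min\Big\{N\tau,\frac{b\tau}{5^k}\Big\}\ \ge\ 2^{-22}\mu q\sigma\ >\ 3q\sigma .$$

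By Lemma 7(c) and (3), it is not a large part. So it is a block $D$, and Lemma 7(b) and (1) give $OPT'(\mathcal C\setminus D)\le V$. Deleting $O_0\cup D$ from $\mathcal I_Y$ thus leaves an optimum of at most $V$. □

The guess affects only the list, so the remaining instances keep their original costs, metric and penalties. Solving each of them and keeping the best solution gives the following.

**Corollary 1** *Suppose that the FLPWP has a $\beta$-approximation algorithm on a class of metric instances closed under deleting clients. For fixed $\varepsilon\in(0,1/2]$, one can find in polynomial time, on that class, a solution with at most $2^{O(\sqrt{\log(1/\varepsilon)})}q$ outliers and cost at most $\beta(1+\varepsilon)OPT_q$.*

## 5 A matching lower bound

We use three known results. Below, $\mathrm{vc}(H)$ is the size of a minimum vertex cover of a graph $H$.

**Fact 1** (PCP theorem and bounded-degree vertex cover [2, 14]) There are a constant $\delta\in(0,1)$ and a polynomial-time map from Boolean circuits $\psi$ to pairs $(H,h)$ with the following properties. The number $h$ is a positive integer, and $H$ is a nonempty graph with $O(h)$ edges and no isolated vertices. If $\psi$ is satisfiable, then $\mathrm{vc}(H)\le(1-\delta)h$. Otherwise $\mathrm{vc}(H)\ge h$.

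**Fact 2** (Guruswami and Sudan [5]) Given $M$ distinct pairs over a finite field $\mathbb F$, one can list all polynomials of degree at most $\nu$ that pass through more than $\sqrt{\nu M}$ of the pairs, in time polynomial in $M$, $\nu$ and $|\mathbb F|$.

**Fact 3** (Valiant and Vazirani [16]) Suppose that a randomized polynomial-time algorithm finds, with constant probability, the satisfying assignment of every formula that has exactly one. Then NP = RP.

### 5.1 The instance

We build gadgets whose behavior depends on a hidden scenario. In most scenarios, a gadget has an open facility at a distinguished point, its *port*. In a few scenarios it has no open facility within a certain radius of the port. Each level of the construction multiplies this radius by $3/2$ and the total cost by $\lambda^{O(1)}$.

Fix $\lambda\ge2$ and put

$$r_\ell=2(3/2)^\ell,\qquad d_\ell=\tfrac12r_\ell=\tfrac34r_{\ell-1}.$$

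Let $L$ be the least integer with $r_L\ge8\lambda$. Let $K$ be the least power of two with $K\ge(L+1)r_L$. Thus $L=O(\log\lambda)$ and $K=\lambda^{O(1)}$.

The construction takes an integer $T$ and a circuit $\psi_{a,\Sigma}$ for every $a\in[T]$ and $\Sigma\subseteq[K]$. These circuits *encode* the scenario $\kappa\in[K]^T$ if $\psi_{a,\Sigma}$ is satisfiable exactly when $\kappa_a\in\Sigma$.

Apply Fact 1 to every circuit, and let $U$ be $3^L$ times the largest resulting $h$. Define the integers

$$F_\ell=5^{L+1-\ell}U\quad(0\le\ell\le L+1),\qquad m_\ell=4F_\ell/r_{\ell-1}\quad(1\le\ell\le L+1).$$

Replace each $H$ by $\lceil F_0/(\delta h)\rceil$ disjoint copies, and multiply $h$ by the same number. Now $h$ and the number of edges are $O(F_0)$. Satisfiable circuits give $\mathrm{vc}(H)\le h-F_0$, and unsatisfiable ones give $\mathrm{vc}(H)\ge h$.

**Level 0.** The gadget $G_0(a,\Sigma)$ is built from the pair $(H,h)$ of $\psi_{a,\Sigma}$. Its port holds a facility of cost $h$. Each vertex of $H$ is a facility of cost 1. Each edge of $H$ is an *edge client*, joined by links of length 1 to the port and to its two endpoints.

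**Level $\ell\in[L]$.** The port $x$ of $G_\ell(a,\Sigma)$ holds a facility of cost $F_\ell$. For every $s\in[K]\setminus\Sigma$, the gadget has a *branch* consisting of:

- a fresh copy of $G_{\ell-1}(a,\Sigma\cup\{s\})$, with port $y$;
- a fresh copy of $G_{\ell-1}(a,\{s\})$, with port $y'$;
- links $xy$ and $yy'$, both of length $d_\ell$;
- $m_\ell$ *branch clients* located at $y$.

**The whole instance.** For every $a\in[T]$ and $s\in[K]$, take a copy of $G_L(a,\{s\})$ and place $m_{L+1}$ *root clients* at its port. Join these $TK$ ports pairwise by links of length $r_L$. Use the shortest-path metric and infinite penalties, and set $q=Tm_{L+1}$. Note that $qr_L=4TU$.

### 5.2 Analysis

Given a scenario $\kappa$, call $G_\ell(a,\Sigma)$ *closed* if $\kappa_a\in\Sigma$, and *open* otherwise. Define client weights $w^\kappa$ as follows.

- Every edge client has weight 2.
- A client of branch $s$ of $G_\ell(a,\Sigma)$ has weight $r_{\ell-1}$ if $\kappa_a=s$, weight $d_\ell$ if $\kappa_a\in\Sigma$, and weight 0 otherwise.
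- A root client of $G_L(a,\{s\})$ has weight $r_L$ if $\kappa_a=s$, and weight 0 otherwise.

For any given $\kappa$, the weights can be computed without deciding satisfiability. Let $\mathcal B$ be the set of branch and root clients. Writing $e(H)$ for the number of edges of $H$, put

$$V_0=w^\kappa(\mathcal B)+\sum_{\text{level-0 gadgets}}\big(e(H)+\min\{h,\mathrm{vc}(H)\}\big).$$

For each index $a$ there are $O(K(2K)^L)$ gadgets and branches. Each contributes $O(F_0)$ to $V_0$ and to the total weight. Hence there is a number

$$R=O\big(K(10K)^L\big)=2^{O(\log^2\lambda)},$$

depending only on $\lambda$, with two properties that hold for every $\kappa$. First, $V_0\le RTU$. Second, the clients with any one index $a$ have total weight at most $RU$.

**Lemma 8** *In a closed gadget of level $\ell$, every facility at distance less than $r_\ell$ from the port is at the port of a closed gadget.*

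*Proof* At level 0, the vertex facilities are at distance $2=r_0$ from the port. Let $\ell\ge1$ and consider a branch. The gadget at $y'$ is at distance $2d_\ell=r_\ell$ from the port. The gadget at $y$ is closed, and its points within distance less than $r_\ell$ of $x$ are within distance less than $d_\ell<r_{\ell-1}$ of $y$. Apply induction. □

**Lemma 9** *Suppose that the circuits encode $\kappa$. Then $OPT_q\le V_0-4TU$, and every $O\subseteq\mathcal C$ satisfies*

$$OPT(\mathcal C\setminus O)\ge V_0-w^\kappa(O).$$

*Proof* Write $w=w^\kappa$.

*The upper bound.* Open the port of every open gadget, and a minimum vertex cover in every closed level-0 gadget. Each level-0 gadget then costs its term in $V_0$. Clients of weight 0 have an open facility at their location.

A branch client with $\kappa_a\in\Sigma$ is served by $y'$, at distance $d_\ell$. A branch client with $\kappa_a=s$ is served by $x$, also at distance $d_\ell$. The weights of this branch exceed its connection costs by

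$$m_\ell(r_{\ell-1}-d_\ell)=F_\ell, \tag{5}$$

which pays for $x$. Every open gadget of positive level has exactly one such branch. Finally, the $q$ root clients of positive weight are the outliers. The total cost is at most $V_0-qr_L=V_0-4TU$.

*The lower bound.* Define the load of a facility $i$ as

$$\mathrm{load}(i)=\sum_{j\in\mathcal B}(w_j-c_{ij})^+ .$$

We first determine which facilities a client can load. By Lemma 8, a root client loads only ports of closed gadgets within its own top-level gadget.

For a branch client of positive weight, the gadget at $y$ is closed. If its weight is $d_\ell$, it loads nothing outside that gadget. If its weight is $r_{\ell-1}$, the gadget at $y'$ is closed too. In that case every facility outside these two gadgets, other than $x$, is at distance at least $2d_\ell>r_{\ell-1}$.

By Lemma 8, a branch client therefore loads only ports of closed gadgets within its branch and, when $\kappa_a=s$, the port $x$. There are three consequences.

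- By (5), the port of an open gadget of level $\ell\ge1$ has load $F_\ell$.
- The port of a closed gadget of level $\ell\ge0$ is loaded by at most one branch of each higher level, and by one group of root clients. Its load is at most $\sum_{\ell'=\ell+1}^{L+1}4F_{\ell'}\le F_\ell$.
- All other facilities have load 0.

Now fix a nonempty facility set $X$. Charge each client outside $O$ its distance to $X$, and each client in $O$ its weight. We must show that $f(X)$ plus these charges is at least $V_0$.

A client $j\in\mathcal B$ is charged at least $w_j-\sum_{i\in X}(w_j-c_{ij})^+$. So $\mathcal B$ is charged at least $w(\mathcal B)-\sum_{i\in X}\mathrm{load}(i)$. At the ports of positive level, the opening cost covers the load. It remains to consider each level-0 gadget.

If its port is in $X$, its opening costs and edge-client charges total at least $e(H)+h$. For an open gadget this is its term in $V_0$, and the load is 0. For a closed gadget it exceeds its term by at least $F_0$, which covers the load.

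If its port is not in $X$, every edge client is charged at least 1, and at least 2 when neither endpoint is in $X$. The number of vertices in $X$ plus the number of uncovered edges is at least $\mathrm{vc}(H)$. The total is therefore at least $e(H)+\mathrm{vc}(H)$, as required. □

Say that a set $O$ *suggests* $\kappa$ if $w^\kappa(O)\ge2TU$.

**Lemma 10** *Let $|O|\le\lambda q$.*

*(a) If the circuits encode $\kappa$ and $OPT(\mathcal C\setminus O)\le(1+1/R)OPT_q$, then $O$ suggests $\kappa$.*

*(b) The set $O$ suggests at most $K^Te^{-2T/R^2}$ scenarios.*

*Proof* (a) We have $OPT_q/R\le V_0/R\le TU$. By Lemma 9, $V_0-w^\kappa(O)\le V_0-3TU$.

(b) Choose $\kappa$ uniformly at random. At level $\ell$ we have $|\Sigma|\le L+1-\ell$. So each client of $\mathcal B$ has positive weight for at most $L+1$ values of $\kappa_a$, and this weight is at most $r_L$. By the choice of $K$, every client has expected weight at most 2. Hence

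$$\mathbb E\,w^\kappa(O)\le2\lambda q\le qr_L/4=TU .$$

The contributions of the $T$ indices are independent and lie in $[0,RU]$. Hoeffding's inequality gives $\Pr[w^\kappa(O)\ge2TU]\le e^{-2T/R^2}$. □

**Theorem 3** *There is an absolute constant $\gamma>0$ such that the following holds for every fixed $\lambda\ge2$. If the metric RFLP has a randomized $(\lambda,2^{-\gamma\log^2\lambda})$-selection algorithm, then NP = RP.*

*Proof* Choose $\gamma$ so that $R\le2^{\gamma\log^2\lambda}$ for all $\lambda\ge2$. Let $\varphi$ be a formula of length $\nu$ with exactly one satisfying assignment $u^*$. We regard assignments as vectors in $\{0,1\}^\nu$, padded with zeros.

Put $T=\lceil A\log\nu\rceil$ for a constant $A$ fixed below. We may assume that $\nu$ is large, so that $T\le\nu$. Let $\mathbb F$ be the field with $Q=K^T$ elements, and identify it with $[K]^T$ through binary representations. Note that $Q$ is polynomial in $\nu$. For an assignment $u$, let $P_u(z)=\sum_{r=1}^{\nu}u_rz^{r-1}$.

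For each $z\in\mathbb F$, let $\psi_{a,\Sigma}(u)$ state that $u$ satisfies $\varphi$ and that coordinate $a$ of $P_u(z)$ lies in $\Sigma$. These circuits encode the scenario $P_{u^*}(z)$. Build the instance of Section 5.1 and run the selection algorithm on it.

Since $T\le\nu$, the size of the instance is bounded by a polynomial in $\nu$ that does not depend on $A$. The list therefore has at most $\nu^{A_0}$ sets, where $A_0$ does not depend on $A$. Fix $A$ so that $\nu^{A_0}e^{-2T/R^2}\le1/(32\nu)$.

By enumerating all $Q$ scenarios, compute the set $S_z$ of those suggested by some listed set. Lemma 10(b) gives $|S_z|\le Q/(32\nu)$. By Lemma 10(a), $P_{u^*}(z)\in S_z$ with probability at least $1/2$. By Markov's inequality, with probability at least $1/3$ this holds for at least $Q/4$ values of $z$.

There are $M\le Q^2/(32\nu)$ pairs $(z,\kappa)$ with $\kappa\in S_z$, and $\sqrt{\nu M}<Q/4$. With probability at least $1/3$, Fact 2 therefore yields a list of polynomials containing $P_{u^*}$. Testing their coefficient vectors on $\varphi$ finds $u^*$. Fact 3 completes the proof. □

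Theorems 2 and 3 together answer our question.

**Corollary 2** *Assume NP ≠ RP. As $\varepsilon\to0$, the infimum of the values $\lambda$ for which a $(\lambda,\varepsilon)$-selection algorithm exists is*

$$2^{\Theta(\sqrt{\log(1/\varepsilon)})}.$$

*This holds for the metric RFLPWP and the metric RFLP, and for both deterministic and randomized algorithms.*

## 6 Discussions

We have shown that the outliers of the metric RFLPWP can be chosen first, from a polynomial-size list, at a loss of $1+\varepsilon$. The price is a factor $2^{O(\sqrt{\log(1/\varepsilon)})}$ in their number, and this order is necessary unless NP = RP. Penalties do not change it. The results concern this trade-off and give no new approximation factor for solutions with exactly $q$ outliers. The leading constant in Theorem 2 is large, and we have not tried to optimize it.

Several questions remain open. One is the exact constant in the exponent. Another is the best trade-off when the list must consist of a single set, for which Theorem 1 gives $\lambda=O(1/\varepsilon)$. A third is the least possible loss when $\lambda=1$. Finally, our proof opens and closes facilities freely, and it would be interesting to know the corresponding trade-off for $k$-median with outliers.
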